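# Minimax Learning Rates of p-Norm Support Vector Machine Classifiers with Jacobi Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sheng and Ye gave a learning rate for $p$-norm support vector machines when the marginal is a Jacobi weight and the risk minimizer has $\beta$ derivatives in $L_p$. We determine the optimal exponent in their model. For $p>1$ it is $1/(1+\gamma)$, where $\gamma=\max\{\frac1{2\beta},\frac1{p\beta}-\frac1p,\frac1{p\beta}-\frac1d\}$ and $d$ depends on the weight. A regularization scheme with a data dependent space of piecewise polynomials attains it without knowledge of the smoothness or the weight. The upper and lower bounds agree up to constants unless the maximum is tied. We also treat the hinge loss.

**Index Terms**—Support vector machine classification; minimax learning rate; Jacobi weight; data dependent hypothesis space.

## I. INTRODUCTION AND RESULTS

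A support vector machine replaces the misclassification error by a convex risk and minimizes a penalized empirical version of that risk. We ask how fast the excess risk can decay in the model of Sheng and Ye [1].

Let $X=[-1,1]$ and $Y=\{-1,1\}$. Let $z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be an independent sample from a distribution $\rho$ on $X\times Y$. Put $\rho_\pm(x)=P(y=\pm1|x)$ and $f_\rho=\rho_+-\rho_-$. The misclassification error $\mathcal R$ is minimized by $f_c=\operatorname{sgn}f_\rho$.

For $p\ge1$ let $V(t)=(1-t)_+^p$. Writing $E_z$ for the sample mean, set
$$\mathcal E(f)=EV(yf(x)),\qquad \mathcal E_z(f)=E_zV(yf(x)).$$
Let $f^*:X\to[-1,1]$ minimize $\mathcal E$. For $p>1$ it is determined by
$$\rho_-(1+f^*)^{p-1}=\rho_+(1-f^*)^{p-1}.\tag{1}$$
We write $\Delta(f)=\mathcal E(f)-\mathcal E(f^*)$ and $\Delta_z(f)=\mathcal E_z(f)-\mathcal E_z(f^*)$. The projection $\Pi$ of values onto $[-1,1]$ never increases the loss.

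The marginal $\rho_X$ has density proportional to $(1-x)^{\alpha_1}(1+x)^{\alpha_2}$, where $\alpha_i>-1$ and $\alpha_1+\alpha_2\ge-1$. Set
$$d=2\max(\alpha_1,\alpha_2)+2\ge1,\qquad r=\min(p,2).$$
Let $\|\cdot\|_s$ be the norm of $L_s(\rho_X)$, and $\mathcal P_n$ the polynomials of degree at most $n$. Let $a_j(f)$ be the coefficients of $f$ in the orthonormal polynomials $\phi_j$ of $\rho_X$. For $\beta>0$, $D(\beta)f$ is the function with coefficients $j^\beta a_j(f)$.

Given $M>0$, let $\mathcal M$ be the class of distributions with marginal $\rho_X$ that have a minimizer $f^*$ with
$$\|D(\beta)f^*\|_p\le M.\tag{2}$$
For $p=1$ we also fix $\kappa\in[0,1]$ and $B\ge2$, and require Tsybakov's condition
$$\rho_X(S)\le B\Big(\int_S|f_\rho|\,d\rho_X\Big)^\kappa\quad\text{for all measurable }S.\tag{3}$$
It is void for $\kappa=0$.

The error analysis of $p$-norm classifiers was developed in [2], and polynomial kernels were studied in [3]–[5]. Sheng and Ye minimize $\mathcal E_z$ plus a Hilbert norm penalty over $\mathcal P_{2n}$. Their main theorem states that $\Delta(\Pi f_z)=O(m^{-\theta_{SY}})$ with
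$$\theta_{SY}=\frac{p\beta}{2+p\beta(2-\kappa_p)},$$
where $\kappa_p=\min(p/2,2/p)$ for $p>1$ and $\kappa_1=\kappa$.

Standard oracle inequalities [7] raise this, up to logarithms, to
$$\theta_{st}=\frac{r\beta}{1+r\beta}\quad(p>1),\qquad \theta_{st}=\frac{\beta}{1+(2-\kappa)\beta}\quad(p=1);$$
see Remark 4.2 for $p>1$. For $p=1,2$ these are also the exponents that Lin, Zeng and Chang [6] reach with Gaussian kernels under Hölder smoothness. We show that $\theta_{st}$ can be beaten for every $p<2$ and every $\beta>0$.

**The scheme.** Identify $X$ with $[0,1)$, up to one point, by $x=\cos\pi u$. A *tree* $T$ is a finite, possibly empty, set of dyadic subintervals of $[0,1)$ that is closed under taking parents. Halving all its members produces a partition into $\#T+1$ *leaves*. Fix an integer $k\ge1$. A pair $(T,f)$ is *admissible* if $|f|\le1$ and $f$ is a polynomial in $u$ of degree less than $k$ on each leaf. Define
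$$\tau_I(f)=\min_{\sigma=\pm1}\sup_I|1-\sigma f|,\qquad \Omega(T,f)=\sum_{I\in T}\tau_I(f).$$
Thus a split is cheap where $f$ stays close to one of the two labels. Let $(T_z,f_z)$ minimize
$$\mathcal E_z(f)+\frac Am\,\Omega(T,f)\tag{4}$$
over admissible pairs, to within $1/m$.

For $p>1$ put
$$\gamma_1=\frac1{2\beta},\qquad\gamma_2=\frac1{p\beta}-\frac1p,\qquad\gamma_3=\frac1{p\beta}-\frac1d,\qquad \gamma=\max_j\gamma_j,\qquad\theta=\frac1{1+\gamma}.$$
Let $\iota+1$ be the number of indices $j$ with $\gamma_j=\gamma$.

**Theorem 1.1.** *Let $p>1$. There is $A_0=A_0(p,k)$ with the following property. If $A\ge A_0$, $0<\beta<k$, $\rho\in\mathcal M$ and $0<\delta<1$, then with confidence at least $1-\delta$,*
$$\Delta(f_z)\le C\Big(m^{-\theta}(\log m)^\iota+\frac{\log(2/\delta)}m\Big).$$

Here and below $C,c>0$ depend only on the fixed parameters of the model and the scheme. We write $a\sim b$ if $cb\le a\le Cb$. The scheme (4) does not use $\beta,M,\alpha_1$ or $\alpha_2$.

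For $p=1$ put
$$\gamma=\Big(\frac1\beta-\frac1d\Big)_+,\qquad\theta=\frac1{\max\{1+\gamma,\ 2-\kappa+\kappa\gamma\}}.$$

**Theorem 1.2.** *Let $p=1$, and let $J$ be the least integer with $2^{-J\beta}\le m^{-1/(1+\gamma)}$. Let $f_z$ minimize $\mathcal E_z$ over the convex set*
$$\mathcal B=\{f\in\mathcal P_{2^J}:\|f\|_\infty\le R,\ \|D(\beta)f\|_1\le R\},$$
*where $R\ge R_0(M,\alpha_1,\alpha_2)$ is fixed. For $\rho\in\mathcal M$, with confidence at least $1-\delta$,*
$$\Delta(\Pi f_z)\le Cm^{-\theta}\log^6(2m/\delta).$$

**Theorem 1.3.** *Let $p>1$, or let $p=1$ with $\kappa=0$ or $\beta<1$. For all large $m$ and every estimator $\hat f$,*
$$\sup_{\rho\in\mathcal M}\operatorname{Prob}\{\Delta(\hat f)\ge cm^{-\theta}\}\ge c.$$
*The same holds for $\mathcal R(\operatorname{sgn}\hat f)-\mathcal R(f_c)$, with exponent $\theta$ if $p=1$ and $\beta/(2\beta+1)$ if $p>1$.*

**Corollary 1.4.** *For fixed $\delta$, and apart from the logarithms above, the excess misclassification error of $\operatorname{sgn}f_z$ is $O(m^{-\theta})$ for $p=1$ and $O(m^{-\theta/2})$ for $p>1$. The first exponent is optimal if $\kappa=0$ or $\beta<1$. The second is optimal if $\gamma=\gamma_1$.*

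The three regimes have different causes. The term $\gamma_1$ gives the classical exponent $2\beta/(2\beta+1)$, and it is the largest whenever $p\ge2$. The term $\gamma_2$ comes from regions where one label is rare. The term $\gamma_3$ comes from the endpoints of $X$. Here are some values.

| $p$ | $\alpha_1=\alpha_2$ | $\beta$ | $\theta_{SY}$ | $\theta_{st}$ | optimal $\theta$ |
|---|---|---|---|---|---|
| 3/2 | 0 | 1 | 12/31 | 3/5 | 2/3 (from $\gamma_1$) |
| 3/2 | −2/5 | 1/6 | 4/37 | 1/5 | 3/13 (from $\gamma_2$) |
| 3/2 | 0 | 1/4 | 12/79 | 3/11 | 6/19 (from $\gamma_3$) |
| 1 ($\kappa=0$) | 0 | 1/2 | 1/6 | 1/4 | 2/5 |

We have $\theta>\theta_{SY}$ unless $p>4$ and $\beta\le(p-4)/(2p-4)$. Strictly below that threshold, Theorem 1.3 shows that the rate stated in [1] cannot hold uniformly over $\mathcal M$.

Several ingredients have precedents. Penalized dyadic trees appear in [8]–[10], and approximation by repeated splitting goes back to Birman and Solomyak [11]. Our decomposition of the loss by levels is related to Schervish's representation [12]. The form $1/(2-\kappa+\kappa\gamma)$ is Tsybakov's rate [13] for classes with entropy exponent $\gamma<1$. Exponents depending on Jacobi parameters were found in [14] for white noise models. For quadratic loss, that work assumes $\beta>d(1/p-1/2)$, which excludes our third regime. The first regime, for $p\ge2$ or large $\beta$, is within reach of standard entropy arguments.

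To our knowledge, the new points are the second and third regimes, the boundaries between the regimes, the penalty $\Omega$ that attains all three, and the hinge loss exponent under (2). We do not determine the exact logarithms when $\iota>0$ or $p=1$. Nor do we decide whether some other tuning of the Hilbert norm scheme of [1] reaches $\theta$ for $p<2$.

## II. THE APPROXIMATION ERROR

**Proposition 2.1.** *Let $p>1$, $0<\beta<k$, $\rho\in\mathcal M$ and $0<\varepsilon\le1$. There is an admissible pair $(T,f)$, with $T$ of depth $O(\log(e/\varepsilon))$, such that*
$$\Delta(f)\le C\varepsilon\log^\iota(e/\varepsilon),\qquad\Omega(T,f)\le C\varepsilon^{-\gamma}\log^\iota(e/\varepsilon).$$

We use three known facts.

* **(F1)** The Cesàro means of the Jacobi expansion of a sufficiently large order are uniformly bounded on $L_s(\rho_X)$, $1\le s\le\infty$ [15].
* **(F2)** A trigonometric polynomial $P$ in $\pi u$ of degree at most $n$ satisfies $\|dP/du\|_p\le Cn\|P\|_p$. This holds for every doubling weight [16], in particular for $\rho_X$ and for $du$.
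* **(F3)** Let $E_n(f)=\inf_{P\in\mathcal P_n}\|f-P\|_p$. For smooth $f$, a fixed $l\ge1$ and $n\ge n_0$, we have $E_n(f)\le Cn^{-l}\|(1-x^2)^{l/2}d^lf/dx^l\|_p$ [17, Theorems 6.2.1 and 8.2.1].

Fix a smooth function $\eta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. As in [1], put $\eta_nf=\sum_j\eta(j/n)a_j(f)\phi_j$. The next lemma is standard.

**Lemma 2.2.** *The operators $\eta_n$ are uniformly bounded on $L_s(\rho_X)$, $1\le s\le\infty$. For $p\ge1$,*
$$\|f-\eta_nf\|_p\le Cn^{-\beta}\|D(\beta)f\|_p,\tag{5}$$
$$\|D(\beta)f\|_p\le C\Big(E_0(f)+\sum_{j\ge0}2^{j\beta}E_{2^j}(f)\Big).\tag{6}$$

*Proof.* Let $\psi$ be smooth with compact support, and let $l$ be an integer order as in (F1). Summing by parts $l+1$ times expresses $\sum_j\psi(j/n)a_j(f)\phi_j$ through $O(n)$ Cesàro means with coefficients $O(n^{-l-1}n^l)$. These multipliers, including $\eta_n$, are therefore uniformly bounded.

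Take $\psi(v)=v^{\mp\beta}(\eta(v/2)-\eta(v))$, which vanishes on $[0,1]$. This gives
$$\|\eta_{2n}f-\eta_nf\|_p\le Cn^{-\beta}\|D(\beta)f\|_p,\qquad\|D(\beta)(\eta_{2n}f-\eta_nf)\|_p\le Cn^\beta E_n(f).$$
Sum over dyadic scales, using $\eta_nf\to f$ and $\|D(\beta)\eta_1f\|_p\le CE_0(f)$. ∎

For the rest of this section $p>1$. Put $L_x(v)=\rho_+(x)V(v)+\rho_-(x)V(-v)$ and $\ell_x(v)=L_x(v)-L_x(f^*(x))$.

**Lemma 2.3.** *Let $v\in\mathbb R$ and $a=|v-f^*(x)|$. Then $\ell_x(\Pi v)\le Ca^r$. If $\operatorname{dist}(v,\{\pm1\})\ge t>0$, then also $\ell_x(\Pi v)\le Ct^{r-2}a^2$.*

*Proof.* By (1), $L_x'(f^*(x))=0$. For $p\ge2$, both claims follow because $L_x''$ is bounded on $(-1,1)$.

For $p<2$, use $\ell_x(\Pi v)\le\ell_x(v)$. The derivative $L_x'$ is Hölder continuous of order $p-1$ on $\mathbb R$, which gives the first claim. This implies the second when $a\ge t/2$. When $a<t/2$, we have $L_x''\le Ct^{p-2}$ between $v$ and $f^*(x)$. ∎

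In the variable $u$, the density of $\rho_X$ is comparable to $u^{2\alpha_1+1}(1-u)^{2\alpha_2+1}$. Call the intervals $[2^{-n-1},2^{-n})$ and $[1-2^{-n},1-2^{-n-1})$, $n\ge1$, *blocks*. For a block $Q$ put $\mu_Q=\rho_X(Q)$. The density on $Q$ is comparable to $\mu_Q/|Q|$. Also $\mu_Q\sim|Q|^{2\alpha_i+2}$ for the nearer endpoint, so $|Q|\le C\mu_Q^{1/d}$.

Put
$$\gamma'=\max\Big\{\frac1{2\beta},\frac{1-\beta}{r\beta}\Big\},\qquad\gamma''=\Big(\frac1{r\beta}-\frac1d\Big)_+,\qquad\beta_0=1-\frac r2.$$
Then $\gamma=\max(\gamma',\gamma'')$, and $\gamma'=1/(2\beta)$ exactly when $\beta\ge\beta_0$. Let $\Lambda(\varepsilon)=\log(e/\varepsilon)$ if $\beta=\beta_0$, and $\Lambda(\varepsilon)=1$ otherwise.

**Lemma 2.4.** *For each block $Q$ and $0<\varepsilon\le1$ there is an admissible pair $(T,f)$ on $Q$, with $T$ rooted at $Q$, such that*
$$\int_Q\ell_x(f(x))\,d\rho_X\le C\mu_Q\,\varepsilon\Lambda(\varepsilon),\qquad\Omega(T,f)\le C\mu_Q^{-\gamma''}\varepsilon^{-\gamma'}\Lambda(\varepsilon).$$
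*The depth of $T$ is $O(\log(e/(\varepsilon\mu_Q)))$.*

*Proof.* Write $\|g\|_{s,I}=(|I|^{-1}\int_I|g|^sdu)^{1/s}$.

*Step 1: uniform partitions.* Let $N$ be the least power of two with $N\ge\mu_Q^{-\gamma''}$. Let $\mathcal D_j$ divide $Q$ into $N2^j$ equal cells. Let $F_j$ be the $L_2(du)$ projection of $f^*$ onto the piecewise polynomials of degree less than $k$ on $\mathcal D_j$. These projections are uniformly bounded in every $\|\cdot\|_{s,I}$, $I\in\mathcal D_j$. In particular $|F_j|\le C$.

Let $1/n$ be the length of a cell of $\mathcal D_j$, and put $P=\eta_nf^*$. Apply (F2) and (5) to the dyadic differences that sum to $P$. Since $k>\beta$, this gives $\|d^kP/du^k\|_p\le Cn^{k-\beta}$. Taylor's formula on each cell yields
$$\|f^*-F_j\|_{r,Q}\le C\big(\|f^*-P\|_{r,Q}+n^{-k}\|d^kP/du^k\|_{r,Q}\big)\le C\mu_Q^{-1/r}n^{-\beta}\le C2^{-j\beta}.\tag{7}$$
Put $g_0=F_0$ and $g_l=F_l-F_{l-1}$. For $j\le l$ and $r\le s\le\infty$, equivalence of norms on polynomials gives $\|g_l\|_{s,I}\le C2^{(l-j)(1/r-1/s)}\|g_l\|_{r,I}$ for $I\in\mathcal D_j$. Hence
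$$\Big(\frac1{N2^j}\sum_{I\in\mathcal D_j}\|g_l\|_{s,I}^r\Big)^{1/r}\le C2^{(l-j)(1/r-1/s)}2^{-l\beta}.\tag{8}$$

*Step 2: the tree.* Let $J\ge0$ be the least integer with $2^{-Jr\beta}\le\varepsilon$. Put $G=F_J$ and $\nu=\varepsilon^{1+\gamma'}$. For $I\in\mathcal D_j$, $j\le J$, define
$$t_I=\tau_I(G),\qquad o_I=\sup_IG-\inf_IG,\qquad R_I=\|G-F_j\|_{2,I}.$$
The function $F_j$ is also the projection of $G$, and constants are reproduced. Thus $|G-F_j|\le C_0o_I$ on $I$.

Split $Q$ down to $\mathcal D_0$. Then split each cell $I\in\mathcal D_j$, $j<J$, that has been reached and satisfies
$$\text{(a)}\ \ t_I\le2(C_0+1)o_I\qquad\text{or}\qquad\text{(b)}\ \ R_I^2>\nu2^jt_I^{3-r}.$$
If both conditions fail, call $I$ an *early leaf* and put $f=\Pi F_j$ on it. For both signs $\sigma$ we then have
$$|1-\sigma F_j|\ge t_I-(C_0+1)o_I>t_I/2\quad\text{on }I.\tag{9}$$
So $F_j$ avoids $\pm1$ on $I$, and $\Pi F_j$ is a polynomial there.

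If a cell $I\in\mathcal D_J$ is reached, keep splitting those of its subintervals on which $\Pi G$ is not a polynomial. Each of them contains a solution of $G=\pm1$. There are therefore at most $2k$ of them in generation $i$, and by Markov's inequality each has $\tau(G)\le C2^{-i}o_I$. Stop as soon as $2k2^{-i}\le\varepsilon$. Put $f=\Pi G$ on the leaves where this is a polynomial. On each remaining leaf, let $f$ be a constant value taken there by $\Pi G$. These splits contribute at most $Co_I$ to $\Omega$, and $f\ne\Pi G$ on at most a fraction $\varepsilon$ of $I$.

*Step 3: reduction to one sum.* Let
$$S=N+\sum_{j\le J}\sum_{I\in\mathcal D_j}o_I+\sum_{j<J}S_j,\qquad S_j=\sum_{I\in\mathcal D_j\text{ satisfying (b)}}t_I.$$
Boundedness of the projections, applied to $1-\sigma G$, gives $\tau_I(f)\le Ct_I$ for each split cell of level less than $J$. Hence $\Omega(T,f)\le CS$. Since $t_I$ does not increase from parent to child, the sum of $t_I$ over the early leaves is also at most $CS$.

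We have $|F_j-f^*|\le2\max(|G-f^*|,|G-F_j|)$. So on an early leaf, Lemma 2.3 and (9) give
$$\ell_x(f)\le C|G-f^*|^r+Ct_I^{r-2}|G-F_j|^2.$$
Because (b) fails there, $(N2^j)^{-1}t_I^{r-2}R_I^2\le\nu t_I/N$. Where $f=\Pi G$, the first term alone is a bound. With (7) we obtain
$$\frac1{|Q|}\int_Q\ell_x(f)\,du\le C\varepsilon+C\nu S/N.$$
It remains to prove
$$S\le CN\varepsilon^{-\gamma'}\Lambda(\varepsilon).\tag{10}$$

*Step 4: the oscillations.* For $l\le j$, the variation of $g_l$ on a cell $I'\in\mathcal D_l$ is at most $C\|g_l\|_{r,I'}$. For $l>j$, use (8) with $s=\infty$. Together these give
$$\sum_{I\in\mathcal D_j}o_I\le CN\Big(\sum_{l\le j}2^{l(1-\beta)}+\sum_{l=j+1}^J2^{-(l-j)(1-1/r)}2^{l(1-\beta)}\Big).$$
If $\beta<1$, the sum over $j\le J$ is at most $CN2^{J(1-\beta)}\le CN\varepsilon^{-(1-\beta)/(r\beta)}$. If $\beta\ge1$, it is at most $CN(J+1)^2$. Both bounds are $O(N\varepsilon^{-\gamma'})$.

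*Step 5: the sums $S_j$.* Put $q=2/(3-r)$, so that $1<q\le r$ and $1/q-1/2=\beta_0$. Condition (b) implies $t_I\le(\nu2^j)^{-q/2}R_I^q$, and always $t_I\le C$. By (8) with $s=2$,
$$S_j\le CN\min\Big\{2^j,\ \Big(\nu^{-1/2}\sum_{l=j+1}^J2^{-(l-j)\beta_0(1-1/r)}\,2^{l(\beta_0-\beta)}\Big)^q\Big\}.$$

Suppose $\beta>\beta_0$. The second entry is at most $C(\nu^{-1/2}2^{j(\beta_0-\beta)})^q$, which decreases geometrically in $j$. It is comparable to $2^j$ when $2^j\sim\nu^{-1/(2\beta+1)}=\varepsilon^{-\gamma'}$. Hence $\sum_jS_j\le CN\varepsilon^{-\gamma'}$.

Suppose $\beta\le\beta_0$. Then $\beta_0(1-1/r)>0$ and $\nu\sim2^{-J(1+(r-1)\beta)}$. Young's convolution inequality gives
$$\sum_jS_j\le CN\nu^{-q/2}\sum_{l\le J}2^{lq(\beta_0-\beta)}\le CN2^{J(1-\beta)}\Lambda(\varepsilon).$$
Here we used $\frac12(1+(r-1)\beta)+\beta_0-\beta=(1-\beta)/q$. This proves (10). The depth bound is clear from the construction. ∎

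*Proof of Proposition 2.1.* Moving from the middle towards each endpoint, retain the blocks that precede the first one with $\mu_Q<\varepsilon$. The two remaining end intervals have mass $O(\varepsilon)$, and we put $f=0$ on them. Separating the retained blocks takes $O(\log(e/\varepsilon))=O(\varepsilon^{-\gamma})$ splits.

Apply Lemma 2.4 on each retained block with an accuracy $\varepsilon_Q\le1$. We must bound
$$\Sigma_1=\sum_Q\mu_Q\varepsilon_Q\Lambda(\varepsilon_Q),\qquad\Sigma_2=\sum_Q\mu_Q^{-\gamma''}\varepsilon_Q^{-\gamma'}\Lambda(\varepsilon_Q).$$
On each side the masses are comparable to a geometric sequence. So for each $a>0$, the sums $\sum_Q\mu_Q^a$ and $\sum_Q(\varepsilon/\mu_Q)^a\log(e\mu_Q/\varepsilon)$ are bounded. There are three cases, in which $0<\xi<1$ is fixed.

* If $\gamma''<\gamma'$, take $\varepsilon_Q=\varepsilon\mu_Q^{\xi-1}$ with $(1-\xi)\gamma'>\gamma''$. Then $\Sigma_1\le C\varepsilon\Lambda(\varepsilon)$ and $\Sigma_2\le C\varepsilon^{-\gamma'}\Lambda(\varepsilon)$.
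* If $\gamma''>\gamma'$, take $\varepsilon_Q=(\varepsilon/\mu_Q)^{1+\xi}$ with $(1+\xi)\gamma'<\gamma''$. Then $\Sigma_1\le C\varepsilon$ and $\Sigma_2\le C\varepsilon^{-\gamma''}$.
* If $\gamma''=\gamma'$, take $\varepsilon_Q=\varepsilon/\mu_Q$. The bounds of the first case hold with an extra factor $\log(e/\varepsilon)$.

In each case the power of the logarithm is $\iota$. Since $\varepsilon_Q\ge\varepsilon^2$, the depth is $O(\log(e/\varepsilon))$. ∎

## III. SAMPLE ERROR

**Proposition 3.1.** *Let $p>1$. There is $A_0=A_0(p,k)$ such that, for every distribution $\rho$, with confidence at least $1-\delta$ all admissible pairs satisfy*
$$|\Delta(f)-\Delta_z(f)|\le\frac12\Delta(f)+\frac{A_0}m\Big(\Omega(T,f)+\log\frac2\delta\Big).$$

The first lemma is a variance bound whose constant shrinks near the labels.

**Lemma 3.2.** *Let $0<s\le2$ and $\sigma=\pm1$. Let $b,g\in[-1,1]$ satisfy $1-\sigma b\le s$ and $1-\sigma g\le s$, with $b$ in the closed interval between $f^*(x)$ and $g$. Then $h=V(yg)-V(yb)$ satisfies*
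$$|h|\le C_ps,\qquad E(h^2|x)\le C_p\,s\,E(h|x).$$

*Proof.* By symmetry let $\sigma=1$. Clearly $|h|\le C|g-b|\le Cs$. Put $U(v)=p\rho_-(1+v)^{p-1}$ and $W(v)=p\rho_+(1-v)^{p-1}$, so that $L_x'=U-W$. Let $\Gamma$ be the open interval between $b$ and $g$, and let $\Theta=\max(U,W)$. Then
$$E(h^2|x)\le C|g-b|\,E(|h|\,|x)\le C|g-b|\int_\Gamma\Theta.\tag{11}$$
If $g>b$, then $W(b)\le U(b)$, and for $v\in\Gamma$,
$$W(v)=W(b)\Big(\frac{1-v}{1-b}\Big)^{p-1}\le U(v)\Big(1-\frac{|v-b|}s\Big)^{p-1}.$$
If $g<b$, then $U(b)\le W(b)$, and for $v\in\Gamma$,
$$U(v)\le W(b)=W(v)\Big(\frac{1-b}{1-v}\Big)^{p-1}\le W(v)\Big(1-\frac{|v-b|}s\Big)^{p-1}.$$
In both cases $\Theta$ increases with $|v-b|$ on $\Gamma$. Also $1-(1-t)^{p-1}\ge\min(1,p-1)\,t$ on $[0,1]$. Chebyshev's integral inequality now gives
$$E(h|x)=\int_\Gamma|U-W|\ge\frac cs\int_\Gamma\Theta(v)|v-b|\,dv\ge\frac{c|g-b|}{2s}\int_\Gamma\Theta.$$
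Compare this with (11). ∎

The second lemma uses the localization method of [18]. The inequalities of Dudley and Talagrand and the contraction principle can be found in [19].

**Lemma 3.3.** *Let $b:X\to[-1,1]$ and $s>0$. Let $\mathcal G$ be a set of functions $X\to[-1,1]$ such that $\mathcal G-b$ lies in a linear space of dimension $D\ge1$. Suppose that every $h=(V(yg)-V(yb))/s$, $g\in\mathcal G$, satisfies $|h|\le K$ and $Eh^2\le KEh$. For $\zeta>0$, with confidence at least $1-e^{-\zeta}$, all these $h$ satisfy*
$$|Eh-E_zh|\le\frac12Eh+C_{p,K}\frac{D+\zeta}m.$$

*Proof.* Fix the sample, and write $\|\cdot\|_{q,z}$ for the empirical $L_q$ norms. Put $a=1-yb$ and $v=y(b-g)$. Then $sh=(a+v)^p-a^p$, with $a\ge0$ and $a+v\ge0$. Consequently
$$s|h|\sim a^{p-1}|v|+|v|^p,\qquad s|h-h'|\le C(a^{p-1}+|v|^{p-1}+|v'|^{p-1})|v-v'|.$$
For $R>0$ consider the seminorm
$$\|v\|_*=\frac{\|a^{p-1}v\|_{2,z}}{sR}+\frac{\|v\|_{2p,z}}{(sR)^{1/p}}.$$
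If $\|h\|_{2,z}\le R$, then $\|v\|_*\le C$. For two such functions, Hölder's inequality gives $\|h-h'\|_{2,z}\le CR\|v-v'\|_*$. By the volume bound, $\{h:\|h\|_{2,z}\le R\}$ is covered by $(C/\epsilon)^D$ balls of radius $\epsilon R$, for $0<\epsilon\le1$. Dudley's inequality bounds its empirical Rademacher average by $CR\sqrt{D/m}$.

Let $\mathcal H_t=\{h:Eh\le t\}$, and let $\Psi(t)$ be its expected Rademacher average. Symmetrization and contraction give $E\sup_{\mathcal H_t}E_zh^2\le C(t+\Psi(t))$. Hence $\Psi(t)\le C\sqrt{(t+\Psi(t))D/m}$, and so $\Psi(t)\le C(\sqrt{tD/m}+D/m)$. By Talagrand's inequality, with confidence at least $1-e^{-\zeta'}$,
$$\sup_{\mathcal H_t}|Eh-E_zh|\le C\Big(\Psi(t)+\sqrt{\frac{t\zeta'}m}+\frac{\zeta'}m\Big)\le\frac t8+C_1\frac{D+\zeta'}m.$$
Put $t_0=8C_1(D+\zeta+1)/m$. Apply this with $t_l=2^lt_0$ and $\zeta'=\zeta+l+1$ for all $l\ge0$. The failure probabilities sum to less than $e^{-\zeta}$, and each right side is at most $t_l/4$. Given $h$, choose the least $l$ with $Eh\le t_l$. Then $t_l\le2Eh+t_0$, which proves the claim. ∎

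*Proof of Proposition 3.1.* Put $s_i=2\cdot4^{-i}$, and define the bands
$$B_i^\sigma=\{v\in[-1,1]:1-\sigma v\le s_i\}.$$
Both bands with $i=0$ equal $[-1,1]$. For each $i\ge1$ the two bands are disjoint.

Given an admissible $(T,f)$, define $f_i$ on each leaf $I$ as follows. If $f(I)\subset B_i^\sigma$ for some $\sigma$, let $f_i(x)$ be the point of $B_i^\sigma$ nearest to $f^*(x)$. Otherwise let $f_i=f$. Then $f_0=f^*$ and $|f_i-f|\le s_i$. Hence, with uniform convergence,
$$V(yf)-V(yf^*)=\sum_{i\ge0}h_i,\qquad h_i=V(yf_{i+1})-V(yf_i).$$
On a leaf with $\tau_I(f)>s_i$ we have $h_i=0$. On any other leaf, $f_i$ and $f_{i+1}$ lie in the same band $B_i^\sigma$, and $f_i$ lies between $f^*$ and $f_{i+1}$. By Lemma 3.2, $h_i/s_i$ satisfies the two bounds required in Lemma 3.3, with $K=C_p$.

We next count the parameters of $h_i$. The set $T_i=\{I\in T:\tau_I(f)>s_{i+1}\}$ is a tree. Let $n_i=\#T_i+1$. Each leaf $I$ of $T_i$ is of one of three kinds.

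1. $\tau_I(f)>s_i$. Then $I$ is a leaf of $T$, and $h_i=0$ on $I$.
2. $s_{i+1}<\tau_I(f)\le s_i$. Then $I$ is a leaf of $T$. On it $f_{i+1}$ is a polynomial, and $f_i$ is determined by $f^*$ and a sign $\sigma$.
3. $\tau_I(f)\le s_{i+1}$. Then $f_i$ and $f_{i+1}$ are both determined on $I$ by $f^*$ and a sign $\sigma$.

Label each leaf by its kind and, for kinds 2 and 3, by its sign. There are at most $4^n5^n$ labelled trees with $n$ leaves. On leaves of kind 1, replace $f_i$ and $f_{i+1}$ by $0$, which does not change $h_i$. For a fixed $i$ and a fixed labelled tree, $f_i$ is now a fixed function, and $f_{i+1}-f_i$ lies in a fixed space of dimension at most $kn+1$.

Apply Lemma 3.3 to each $i$ and each labelled tree, with $\zeta=4n+i+1+\log(1/\delta)$. The total failure probability is at most
$$\delta\sum_{n\ge1}(20e^{-4})^n\sum_{i\ge0}e^{-i-1}<\delta.$$
Outside this event, for all admissible pairs and all $i$,
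$$|Eh_i-E_zh_i|\le\frac12Eh_i+\frac{Cs_i}m\Big(n_i+i+\log\frac1\delta\Big).$$
Summing over $i$ completes the proof, because
$$\sum_is_i\,\#T_i=\sum_{I\in T}\ \sum_{i:\,s_{i+1}<\tau_I(f)}s_i\le\frac{16}3\,\Omega(T,f).\qquad∎$$

## IV. ESTIMATE OF LEARNING RATES

*Proof of Theorem 1.1.* On the event of Proposition 3.1, every admissible $(T,f)$ satisfies
$$\frac12\Delta(f_z)\le\Delta_z(f_z)+\frac Am\Omega(T_z,f_z)+\frac{A_0}m\log\frac2\delta\le\frac32\Delta(f)+\frac{2A}m\Omega(T,f)+\frac Cm\log\frac2\delta.$$
Use Proposition 2.1 with $\varepsilon=m^{-\theta}$, for which $\varepsilon^{-\gamma}/m=\varepsilon$. ∎

*Proof of Theorem 1.2.* Put $\mu_j=2^{-j\beta}$ and $L=\log(2m/\delta)$. Then $\mu_J^{1+\gamma}\sim1/m$ and $J+1\le CL$. By Lemma 2.2, $f^\circ=\eta_{2^{J-1}}f^*$ belongs to $\mathcal B$ when $R_0$ is large enough, and $\|f^\circ-f^*\|_1\le C\mu_J$.

For $f\in\mathcal B$ put $f_j=\eta_{2^j}f$, so that $f_J=f$. We have $|f_j|\le C$ and $\|f-f_j\|_1\le C\mu_j$. The density of $\rho_X$ is at least $cs^{d-1}$ on $[s,1-s]$. Taking $s=\mu_j^{1/d}$ gives
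$$\int_0^1|f_j-f_{j-1}|\,du\le C(s+s^{1-d}\mu_j)\le C\mu_j^{1/d}.$$
By (F2), the total variation of $f_j-f_{j-1}$ is at most $C2^j\mu_j^{1/d}\le C\mu_j^{-\gamma}$. Writing $v(g)=\|g\|_\infty+\operatorname{TV}(g)$, we obtain
$$v(\Pi f_j)\le CL\mu_j^{-\gamma},\qquad 0\le j\le J.\tag{12}$$

Let $Z(g)=|(E-E_z)(yg(x))|$. Divide $X$ into $m$ intervals of equal mass. Apply Bernstein's inequality to $1_S$ and $y1_S$ for all unions $S$ of consecutive intervals. With confidence at least $1-\delta/2$, every interval $S\subset X$ then satisfies
$$Z(1_S)\le C\big(\sqrt{\rho_X(S)L/m}+L/m\big).$$
For continuous $g$ of bounded variation, the numbers of components of $\{g>t\}$ and $\{g<-t\}$ have total integral at most $v(g)$ over $t>0$. Integrating over these level sets and using the Cauchy–Schwarz inequality gives
$$Z(g)\le C\big(\sqrt{\|g\|_1v(g)L/m}+v(g)L/m\big).\tag{13}$$

Write $\Delta=\Delta(\Pi f_z)$. The hinge loss is linear on $[-1,1]$, and
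$$\mathcal E_z(\Pi f_z)\le\mathcal E_z(f^\circ)\le\mathcal E_z(\Pi f^\circ)+E_z|f^\circ-f^*|.$$
Bernstein's inequality for the last term shows that, with confidence at least $1-\delta/2$,
$$\Delta\le C(\mu_J+L/m)+Z(\Pi f_z-\Pi f^\circ).$$
Moreover $\Delta=\int|f_\rho||\Pi f_z-f^*|\,d\rho_X$. Applying (3) to level sets gives $\|\Pi f_z-f^*\|_1\le2B\Delta^\kappa$.

Let $i\le J$ be the largest index with $\|\Pi f_z-\Pi f^\circ\|_1\le2\mu_i$. Then $\mu_i\le C(\mu_J+\Delta^\kappa)$. Write $\Pi f_z-\Pi f^\circ$ as $\Pi(f_z)_i-\Pi(f^\circ)_i$ plus the successive differences of the two sequences at levels $i<j\le J$. Each term of level $j$ has $L_1$ norm $O(\mu_j)$. By (12) and (13),
$$\Delta\le CL^3\Big(\mu_J+m^{-1/2}\max_{i\le j\le J}\mu_j^{(1-\gamma)/2}\Big).$$
Note that $m^{-1/2}\mu_J^{(1-\gamma)/2}\sim\mu_J$. If $\gamma\ge1$, we get $\Delta\le CL^3\mu_J$. If $\gamma<1$, we get $\Delta\le CL^3(\mu_J+m^{-1/2}\Delta^{\kappa(1-\gamma)/2})$, and hence
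$$\Delta\le CL^6\big(\mu_J+m^{-1/(2-\kappa+\kappa\gamma)}\big).\qquad∎$$

*Proof of Theorem 1.3.* By symmetry let $\alpha_1\ge\alpha_2$. For $s\le1/4$, divide the $u$-interval $[s,2s]$ into $K$ equal cells. Call the middle half of a cell its *core*. Each cell and each core has mass comparable to $s^d/K$.

Let $\psi_i$ be rescaled copies of one smooth bump with values in $[0,1]$, supported in the $i$th cell and equal to $1$ on its core. For $\omega\in\{0,1\}^K$ put
$$f_\omega=b-t\sum_i\omega_i\psi_i.$$
Fix an integer $l>\beta$. The chain rule gives $(1-x^2)^{l/2}|d^lf_\omega/dx^l|\le Ct(K/s)^l$. By (F3) and comparison with the constant $b$,
$$E_n(f_\omega)\le Cts^{d/p}\min\{1,(K/(ns))^l\}.$$
So (6) yields
$$\|D(\beta)f_\omega\|_p\le Ct(K/s)^\beta s^{d/p}.\tag{14}$$
If $p=1$ and $\beta<1$, this also holds when the $\psi_i$ are the indicators of the cells. Indeed, for $l=1$ the bound on $E_n$ is uniform over bumps of variation $2$, and it passes to the limit.

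We shall construct distributions $\rho_\omega\in\mathcal M$ with minimizers $f_\omega$, such that changing one coordinate of $\omega$ gives squared Hellinger distance $H^2\le C/m$. Given $\hat f$, put $\hat\omega_i=1$ if $\hat f<b-t/2$ on at least half the mass of the $i$th core, and $\hat\omega_i=0$ otherwise. By Assouad's lemma [20, Theorem 2.12], for some $\omega$ the expected number of wrong coordinates is at least $cK$. This number never exceeds $K$. Hence, with probability at least $c$,
$$\hat f\text{ and }f_\omega\text{ lie on opposite sides of }b-t/2\text{ on a subset of the cores of mass at least }cs^d.\tag{15}$$

*The case $p>1$.* Define $\rho_\omega$ by (1) with $f^*=f_\omega$. For each $j$ with $\gamma_j>0$, put $\varepsilon=m^{-1/(1+\gamma_j)}$ and choose the parameters as follows.

| $j$ | $b$ | $t$ | $s$ | $K$ |
|---|---|---|---|---|
| 1 | $t/2$ | $c_0\varepsilon^{1/2}$ | $1/4$ | $\lceil\varepsilon^{-1/(2\beta)}\rceil$ |
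| 2 | $1$ | $c_0\varepsilon^{1/p}$ | $1/4$ | $\lceil\varepsilon^{-1/(p\beta)}\rceil$ |
| 3 | $1$ | $c_0$ | $\varepsilon^{1/d}$ | $\lceil\varepsilon^{-\gamma_3}\rceil$ |

For a small enough $c_0\le1/2$, (14) gives (2) in each row.

In row 1, $|f_\omega|\le1/4$, so $H^2\le Ct^2/K\le C/m$. Since $L_x''\ge c$ on $[-1/2,1/2]$, convexity and (15) give $\Delta(\hat f)\ge ct^2\sim\varepsilon$. The threshold in (15) is $0$, and $|f_\rho|\ge ct$ on the cores. So the excess misclassification error is at least $ct\sim m^{-\beta/(2\beta+1)}$.

In rows 2 and 3, $\rho_-\le t^{p-1}$, so $H^2\le Ct^{p-1}s^d/K\le C/m$. Where $f^*=1$, we have $\ell_x(1-t/2)=(t/2)^p$. Where $f^*=1-t$, we have $L_x''\ge ct^{p-2}$ on $[1-t,1-t/2]$, so $\ell_x(1-t/2)\ge ct^p$. Convexity and (15) give $\Delta(\hat f)\ge ct^ps^d\sim\varepsilon$.

The row with the largest $\gamma_j$ gives the exponent $\theta$.

*The case $p=1$.* Here $\Delta$ dominates the excess misclassification error [21], so it suffices to bound the latter.

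Suppose first that $\gamma>0$, which is automatic when $\beta<1$. Take $b=1$ and $t=2$. Use smooth bumps if $\kappa=0$ and indicators if $\kappa>0$. Given a small $\mu>0$ and $0<h\le1$, put $s=c_0\mu^{1/d}$ and $K=\lfloor c_1\mu^{-\gamma}\rfloor$. Choose $c_0$ so that $[s,2s]$ has mass at most $\mu$. Then choose $c_1$ so that (14) gives (2).

Let $f_\rho=(1-2\omega_i)h$ on $\{\psi_i=1\}$, $f_\rho=0$ on the rest of the cells, and $f_\rho=1$ outside them. Then $f_\omega$ minimizes $\mathcal E$, and $H^2\le Ch^2\mu^{1+\gamma}$. By (15), the excess misclassification error is at least $ch\mu$.

If $\kappa>0$ and $a=\int_S|f_\rho|\,d\rho_X$, then
$$\rho_X(S)\le\min(\mu,a/h)+a\le(\mu^{1-\kappa}h^{-\kappa}+1)a^\kappa.$$
Thus (3) holds whenever $\mu^{1-\kappa}\le h^\kappa$. Two choices meet all the requirements.

* Taking $h=1$ and $\mu=m^{-1/(1+\gamma)}$ gives the lower bound $cm^{-1/(1+\gamma)}$.
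* For $\kappa>0$, put $\varepsilon=m^{-1/(2-\kappa+\kappa\gamma)}$. Taking $h=\varepsilon^{1-\kappa}$ and $\mu=\varepsilon^\kappa$ gives the lower bound $c\varepsilon$.

Finally, for $\kappa=0$ and any $\gamma$, the two distributions $f_\rho\equiv\pm m^{-1/2}$ lie in $\mathcal M$ and have $H^2\le C/m$. The same testing argument gives the lower bound $cm^{-1/2}$. Together these bounds give the exponent $\theta$ in all the stated cases. ∎

*Proof of Corollary 1.4.* Projection does not change signs. The excess misclassification error of $\operatorname{sgn}f$ is at most $\Delta(f)$ for $p=1$ [21], and at most $\sqrt{2\Delta(f)}$ for $p>1$ [2]. Apply Theorems 1.1–1.3. ∎

**Remark 4.1 (computation).** The penalty $\Omega$ is not convex, but a rounded version of (4) reduces to small convex problems. Restrict the depth to $D=\lceil\log_2m\rceil^2$, and round each $\tau_I$ up to the nearest of $s_0,\dots,s_D$. The new penalty lies between $\Omega$ and $4\Omega+2$. By the depth bound in Proposition 2.1, Theorem 1.1 remains true.

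The minimum can then be found by recursion over pairs consisting of a dyadic interval and a band that must contain the values of $f$ on it. If the interval is a leaf, we solve a convex problem in $k$ variables. Otherwise we choose a sub-band $B_i^\sigma$, pay $As_i/m$, and pass that band to both children. Intervals without sample points need not be split. Hence $O(m\log^4m)$ convex problems suffice.

**Remark 4.2 (the Hilbert norm scheme).** For comparison, here is the routine derivation of $\theta_{st}$ for $p>1$. Let $g_z$ minimize $\mathcal E_z(f)+\|f\|_2^2/m$ over $\mathcal P_{2n}$, where $n\le m$. Then $\|g_z\|_2\le\sqrt m$. Since $\|\phi_j\|_\infty$ grows polynomially, this ball has a uniform $1/m$-net whose cardinality has logarithm $O(n\log m)$.

Lemma 3.2 with $s=2$ and $b=f^*$, together with Bernstein's inequality, gives
$$\Delta(\Pi g_z)\le2\Delta_z(\eta_nf^*)+Cn\log(2m/\delta)/m$$
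with confidence at least $1-\delta/2$. The excess loss of $\eta_nf^*$ is bounded, and by (5) its mean and second moment are $O(n^{-r\beta})$. Hence, with confidence at least $1-\delta$,
$$\Delta(\Pi g_z)\le C\big(n^{-r\beta}+n\log(2m/\delta)/m\big).$$
Balancing the two terms gives $\theta_{st}$. This equals $\theta$ for $p\ge2$ and is strictly smaller for $1<p<2$.

## REFERENCES

[1] B.-H. Sheng and P.-X. Ye, "Learning rates of support vector machine classifiers with data dependent hypothesis spaces," *J. Computers*, vol. 7, 2012.

[2] D.-R. Chen, Q. Wu, Y. Ying and D.-X. Zhou, "Support vector machine soft margin classifiers: error analysis," *J. Mach. Learn. Res.*, vol. 5, pp. 1143–1175, 2004.

[3] D.-X. Zhou and K. Jetter, "Approximation with polynomial kernels and SVM classifiers," *Adv. Comput. Math.*, vol. 25, pp. 323–344, 2006.

[4] H. Tong, D.-R. Chen and L. Peng, "Learning rates for regularized classifiers using multivariate polynomial kernels," *J. Complexity*, vol. 24, pp. 619–631, 2008.

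[5] J. Zeng, M. Wu, S.-B. Lin and D.-X. Zhou, "Fast polynomial kernel classification for massive data," arXiv:1911.10558.

[6] S.-B. Lin, J. Zeng and X. Chang, "Learning rates for classification with Gaussian kernels," arXiv:1702.08701.

[7] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[8] D. L. Donoho, "CART and best-ortho-basis: a connection," *Ann. Statist.*, vol. 25, pp. 1870–1911, 1997.

[9] C. Scott and R. Nowak, "Minimax-optimal classification with dyadic decision trees," *IEEE Trans. Inform. Theory*, vol. 52, pp. 1335–1353, 2006.

[10] G. Blanchard, C. Schäfer, Y. Rozenholc and K.-R. Müller, "Optimal dyadic decision trees," *Mach. Learn.*, vol. 66, pp. 209–241, 2007.

[11] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sb.*, vol. 73, pp. 331–355, 1967.

[12] M. J. Schervish, "A general method for comparing probability assessors," *Ann. Statist.*, vol. 17, pp. 1856–1879, 1989.

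[13] A. B. Tsybakov, "Optimal aggregation of classifiers in statistical learning," *Ann. Statist.*, vol. 32, pp. 135–166, 2004.

[14] G. Kerkyacharian, P. Petrushev, D. Picard and T. Willer, "Needlet algorithms for estimation in inverse problems," *Electron. J. Stat.*, vol. 1, pp. 30–76, 2007.

[15] W. Chen and Z. Ditzian, "Best approximation and K-functionals," *Acta Math. Hungar.*, vol. 75, pp. 165–208, 1997.

[16] G. Mastroianni and V. Totik, "Weighted polynomial inequalities with doubling and $A_\infty$ weights," *Constr. Approx.*, vol. 16, pp. 37–71, 2000.

[17] Z. Ditzian and V. Totik, *Moduli of Smoothness*. Springer, 1987.

[18] P. L. Bartlett, O. Bousquet and S. Mendelson, "Local Rademacher complexities," *Ann. Statist.*, vol. 33, pp. 1497–1537, 2005.

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

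[21] T. Zhang, "Statistical behavior and consistency of classification methods based on convex risk minimization," *Ann. Statist.*, vol. 32, pp. 56–85, 2004.
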